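\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\title{Asymptotic Support Size Bounds for the Amplitude-Constrained AWGN Channel
in Every Dimension and at Every Vanishing Gap to Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
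Consider the Gaussian channel whose input is confined to $A\cX$, where
$\cX\subset\bbR^n$ is a fixed compact set with nonempty interior and $A\to\infty$.
For $\cX=[-1,1]$, the capacity-achieving input was recently shown to have about
$0.4\,A^{4/3}$ mass points. We prove a lower bound that reaches this value, holds for
every such $\cX$, and applies to every input whose gap to capacity
$\varepsilon=\varepsilon(A)$ tends to zero. At zero gap it has order $A^{4n/3}$, which
the cube attains.

For the interval, the bound is asymptotically exact at every vanishing gap: the least
number of mass points is $(1+o(1))\big(Ak/\pi-k^4/(6\pi^2)\big)$, where
$k=\min\{\sqrt{\log(1/\varepsilon)},(3\pi A/2)^{1/3}\}$. It is also asymptotically
exact in dimensions $8$ and $24$, provided that $\log(1/\varepsilon)=o(A^{2/3})$ and
$\partial\cX$ has zero volume. The main step is an estimate, with the best possible
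constant in the exponent, of how quickly the optimal output density flattens away from
the boundary of the constraint set.
\end{abstract}

\section{Introduction}

Fix a compact set $\cX\subset\bbR^n$ with nonempty interior. This paper concerns the
additive white Gaussian noise (AWGN) channel
\begin{equation}
Y=X+Z,\qquad X\in A\cX,
\end{equation}
where $A>0$ and the noise $Z$ is standard normal in $\bbR^n$ and independent of $X$.
The classical amplitude constraint is the case $\cX=[-1,1]$. The capacity
\begin{equation}
C(A)=\max_{X:\,X\in A\cX} I(X;Y)
\end{equation}
is attained by a unique input distribution $P_{X^*}$, with output $Y^*$. We ask how many
points an input needs in order to reach capacity or to come close to it. Following
\cite{BD}, for $\varepsilon\ge0$ let
\begin{equation}
K_\varepsilon(A)=\min\big\{|\supp(P_X)|:\ X\in A\cX,\ I(X;Y)\ge C(A)-\varepsilon\big\}.
\end{equation}
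Thus $K_0(A)=|\supp(P_{X^*})|$, which may be infinite when $n\ge2$.

Most earlier work treats the interval with $\varepsilon=0$. Smith \cite{Smith} proved
that $K_0(A)$ is finite, and Dytso, Yagli, Poor and Shamai \cite{DYPS} placed it between
multiples of $A$ and $A^2$. Wang, Barletta and Dytso \cite{WBD} then ruled out linear
growth by showing that
\begin{equation}\label{eq:WBD}
K_0(A)\ge \frac{A}{2\pi}\sqrt{\max\{\log(cA),0\}},\qquad c\approx0.0337 .
\end{equation}
Numerical and heuristic studies \cite{Mattingly,AM} had predicted the order $A^{4/3}$.
Firdaus, Barletta and Dytso \cite{FBD} proved a lower bound of that order. Li
\cite[Thm.~1]{Li} and Fan, Zou, Gao and Wang \cite{Fan} found the leading term:
\begin{equation}\label{eq:Li}
K_0(A)=(c_*+o(1))A^{4/3},\qquad
c_*=\frac{3}{4\pi}\Big(\frac{3\pi}{2}\Big)^{1/3},\qquad \cX=[-1,1].
\end{equation}
The proof in \cite{Li} follows real zeros along a heat flow. It uses both the ordering
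of the line and the exact optimality of the input.

Less is known for $\varepsilon>0$. For the interval, Barletta and Dytso \cite{BD} proved
that $K_\varepsilon(A)=\Theta(A\sqrt{\log A})$ when $\varepsilon=A^{-\beta}$ with
$\beta\ge1$. Their converse remains of order $A\sqrt{\log A}$ however small
$\varepsilon$ is, so it does not describe the passage from \eqref{eq:WBD} to
\eqref{eq:Li}.

In higher dimensions, the optimal input for a ball lives on finitely many concentric
spheres \cite{SB,Chan}. For a general set we know of no earlier lower bound of larger
order than the elementary one, $K_0(A)\ge\rme^{C(A)}=\Theta(A^n)$. Abbott and Machta
\cite{AM} proposed that $\log K_0(A)\approx\frac43C(A)$ in any dimension.

We prove one lower bound that covers all of these settings. It gives
$\log K_0(A)\ge\frac43C(A)-O(1)$ for every $\cX$ as above. For the interval it matches a
construction at every vanishing gap.

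\subsection{Outline and Contributions}

Section~\ref{sec:main} states the lower bound (Theorem~\ref{thm:main}) and the cases in
which we show that it is tight (Theorem~\ref{thm:tight}). Section~\ref{sec:proofs}
contains the proofs, except for some routine estimates, which are in
Appendix~\ref{app:apriori}. Section~\ref{sec:conclusion} lists open problems.

The lower bound combines two facts. The first is that a Gaussian mixture which is locally
constant up to a relative error $\rme^{-k^2/2}$ needs at least about $\kappa_nk^n$
components per unit volume, where $\kappa_n$ is a sphere-packing constant
(Theorem~\ref{thm:count}). The second is that, at a large distance $d$ from the boundary,
the optimal output density is this flat with $k\approx(3\pi d/2)^{1/3}$
(Theorem~\ref{thm:flat}).

The second fact is the main technical contribution. For the interval, flatness of the form
$\exp(-cd^{2/3})$, without the best constant, was obtained by weighted $L^2$ estimates in
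\cite[Thm.~1]{FBD} and \cite[Prop.~7]{Li}. We also use such an estimate, but we test the
optimality condition together with its gradient. The extra term, which is in the spirit
of Popov's stability criterion \cite{Popov} and the Pohozaev identity \cite{Pohozaev},
gives the best constant without any counting of zeros.

\subsection{Notation}

Logarithms are natural and $\log(1/0)=\infty$. We write $|\cdot|$ for Euclidean length,
cardinality, or the total variation measure. The closed ball is $B(x,r)$, and $\vol$ is
Lebesgue measure. The norm and inner product of $L^2(\bbR^n)$ are $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$, and $\sfD$ is relative entropy. The centered Gaussian density
with covariance $tI$ is $\phi_t$, and $\phi=\phi_1$. The Fourier transform is
$\widehat F(\xi)=\int\rme^{-i\xi\cdot x}F(x)\,\rmd x$, and likewise for measures. The
letter $c$ denotes a positive constant that may change from line to line.

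For a compact constraint set $\cS$, usually $\cS=A\cX$, the depth of a point and its
local frequency are
\begin{equation}\label{eq:k}
d(x)=\dist(x,\bbR^n\setminus\cS),\qquad
k_\varepsilon(x)=\min\Big\{\Big(\frac{3\pi d(x)}{2}\Big)^{1/3},\
\sqrt{\log(1/\varepsilon)}\Big\}.
\end{equation}
In particular, $k_0(x)=(3\pi d(x)/2)^{1/3}$.

\section{Main Results}\label{sec:main}

Call a nonzero even Schwartz function $F$ on $\bbR^n$ \emph{admissible} if $F\ge0$ and
$\widehat F(\xi)\le0$ for $|\xi|\ge1$. Let $\Lambda$ have the least covolume among
lattices whose nonzero vectors have length at least $1$. Define
\begin{equation}
\kappa_n=\sup_{F\text{ admissible}}\frac{F(0)}{\widehat F(0)},\qquad
\lambda_n=\frac{\operatorname{covol}(\Lambda)}{(2\pi)^n}.
\end{equation}
Up to normalization, $\kappa_n$ is the reciprocal of the Cohn--Elkies sphere-packing bound
\cite{CE}. We have
\begin{equation}\label{eq:kappa}
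\frac{\vol(B(0,1))}{(4\pi)^n}\le\kappa_n\le\lambda_n .
\end{equation}
For the first inequality, take $F=G^2$, where $\widehat G$ is smooth, real, even, supported
in $B(0,1/2)$ and close in $L^2$ to the indicator of that ball. The second is Poisson
summation of $\widehat F$ over $\Lambda$.

By \eqref{eq:kappa}, $\kappa_1=\lambda_1=1/(2\pi)$. For $(n,r)=(8,\sqrt2)$ and $(24,2)$,
the papers \cite{Via,CKMRV} construct a radial Schwartz function $p$ with
$p(0)=\int p=1$, $\widehat p\ge0$, and $p(x)\le0$ for $|x|\ge r$. Taking
$\widehat F(\xi)=p(r\xi)$ and comparing with the $E_8$ and Leech lattices gives
\begin{equation}\label{eq:824}
\kappa_8=\lambda_8=\tfrac1{16}(2\pi)^{-8},\qquad \kappa_{24}=\lambda_{24}=(4\pi)^{-24}.
\end{equation}

\begin{thm}\label{thm:main}
Fix a compact set $\cX\subset\bbR^n$ with nonempty interior. Let
$\varepsilon=\varepsilon(A)\in[0,1)$ tend to zero as $A\to\infty$. Then
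\begin{equation}\label{eq:main}
K_\varepsilon(A)\ge(\kappa_n-o(1))\int_{A\cX}k_\varepsilon(x)^n\,\rmd x .
\end{equation}
In particular,
\begin{equation}\label{eq:main0}
\liminf_{A\to\infty}\frac{|\supp(P_{X^*})|}{A^{4n/3}}\ge
\kappa_n\Big(\frac{3\pi}{2}\Big)^{n/3}\int_{\cX}\dist(x,\partial\cX)^{n/3}\,\rmd x>0 .
\end{equation}
\end{thm}

\begin{thm}\label{thm:tight}
Under the assumptions of Theorem~\ref{thm:main}, the following hold as $A\to\infty$.
\begin{itemize}
\item[(a)] If $\cX=[-1,1]$, then \eqref{eq:main} is an asymptotic equality:
\begin{equation}\label{eq:scalar}
K_\varepsilon(A)=(1+o(1))\Big(\frac{A\bar k}{\pi}-\frac{\bar k^4}{6\pi^2}\Big),\qquad
\bar k=\min\Big\{\sqrt{\log(1/\varepsilon)},\Big(\frac{3\pi A}{2}\Big)^{1/3}\Big\}.
\end{equation}
\item[(b)] If $\log(1/\varepsilon)=O(A^{2/3})$, then
$K_\varepsilon(A)=\Theta\big(A^n\log^{n/2}(1/\varepsilon)\big)$.
\item[(c)] If $\log(1/\varepsilon)=o(A^{2/3})$ and $\vol(\partial\cX)=0$, then
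\begin{equation}
\kappa_n-o(1)\le\frac{K_\varepsilon(A)}{\vol(\cX)\,A^n\log^{n/2}(1/\varepsilon)}
\le\lambda_n+o(1).
\end{equation}
The two constants agree for $n\in\{1,8,24\}$.
\end{itemize}
\end{thm}

We add some comments on the scope of these results.
\begin{itemize}
\item For the interval, the full count $(c_*+o(1))A^{4/3}$ is needed if and only if
$\liminf A^{-2/3}\log(1/\varepsilon)\ge(3\pi/2)^{2/3}\approx2.81$. For
$\varepsilon=\exp(-aA^{2/3})$ with $0<a\le(3\pi/2)^{2/3}$, the coefficient of $A^{4/3}$ is
$\sqrt a/\pi-a^2/(6\pi^2)$.
\item The case $\cX=[-1,1]$, $\varepsilon=0$ is the known result \eqref{eq:Li}. We use
\eqref{eq:Li} for the upper bound in Theorem~\ref{thm:tight}(a). The proof of
Theorem~\ref{thm:main} does not use it.
\item For $\cX=[-1,1]^n$, the optimal input is a product, so
$K_0(A)=(c_*^n+o(1))A^{4n/3}$. The exponent in \eqref{eq:main0} therefore cannot be raised
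in general. For a ball with $n\ge2$, $K_0(A)$ is infinite, and Theorem~\ref{thm:main} is
informative only for $\varepsilon>0$.
\item The lower bounds apply to $Y=\mathbf HX+Z$ with $X\in[-A,A]^m$ and a fixed matrix
$\mathbf H$ of rank $n\ge1$. Project $Y$ onto the range of $\mathbf H$ and take
$\cX=\mathbf H[-1,1]^m$. Since $X$ has at least as many support points as $\mathbf HX$,
every optimal input has $\Omega(A^{4n/3})$ of them.
\item The computer-assisted certificate in the preprint \cite{Planar} gives
$\kappa_2=\lambda_2$. With it, part (c) is also exact for $n=2$.
\item Our bounds are asymptotic. They do not replace explicit bounds such as
\eqref{eq:WBD} at a given value of $A$.
\end{itemize}

\section{Proofs and Techniques}\label{sec:proofs}

We first relate the local flatness of a Gaussian mixture to its number of components. We
then study the optimal output density, and finally combine the two. Throughout,
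$\eta\in(0,1)$ is a fixed accuracy parameter, on which implied constants may depend, and
\begin{equation}
\sigma=2/\eta,\qquad \tau=\sigma+1 .
\end{equation}

\subsection{Local Approximation With Gaussian Mixtures}

For a signed measure $\omega$ with $\sup_x|\omega|(B(x,1))<\infty$, put
\begin{equation}
\Delta_\omega(z)=\big(\phi_\sigma*|\phi*\omega|\big)(z),\qquad
\omega_z=\phi_\tau(\cdot-z)\,\omega .
\end{equation}
Thus $\Delta_\omega(z)$ measures the size of $\phi*\omega$ near $z$. It controls the low
frequencies of $\omega_z$, through the deconvolution identity used in
\cite[Lemma~6]{FBD}.

\begin{lem}\label{lem:deconv}
For all $z,\xi\in\bbR^n$, we have
$|\widehat{\omega_z}(\xi)|\le\Delta_\omega(z)\,\rme^{(1+\eta/2)|\xi|^2/2}$.
\end{lem}

\begin{proof}
We may take $z=0$. Since
$\phi(y-x)\phi_\sigma(y)=\phi_\tau(x)\phi_{\sigma/\tau}(y-\sigma x/\tau)$,
\[
\int\phi(y-x)\phi_\sigma(y)\rme^{-i(\tau/\sigma)\xi\cdot y}\,\rmd y
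=\phi_\tau(x)\,\rme^{-i\xi\cdot x}\,\rme^{-(\tau/\sigma)|\xi|^2/2}.
\]
Integrate against $\omega(\rmd x)$ and note that $\tau/\sigma=1+\eta/2$.
\end{proof}

The next theorem takes the place of the moment-matrix bounds of \cite{WBD,FBD}. Its proof
is a localized form of the Cohn--Elkies argument \cite{CE}. Related density bounds for
point processes with an exact spectral gap appear in \cite{Bj,CCV}.

\begin{thm}\label{thm:count}
There is $k_1=k_1(n,\eta)$ with the following property. Let $\nu$ be a finitely supported
positive measure, let $k\ge k_1$, and suppose that
$\Delta_{\nu-\vol}(z)\le\rme^{-(1+\eta)k^2/2}$. Then
\begin{equation}
\sum_{x\in\supp(\nu)}\phi_{\tau/2}(x-z)\ge(1-\eta)\,\kappa_nk^n .
\end{equation}
\end{thm}

\begin{proof}
Take $z=0$, and fix an admissible $F$ with $F(0)/\widehat F(0)>(1-\eta)\kappa_n$. Write
$\alpha=\phi_\tau\nu=\sum_ja_j\delta_{x_j}$. Below, $o(1)$ refers to $k\to\infty$ and is
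uniform in $\nu$. By Lemma~\ref{lem:deconv},
\begin{equation}\label{eq:lowfreq}
|\widehat\alpha(\xi)-\widehat{\phi_\tau}(\xi)|\le\rme^{-\eta k^2/4}\qquad(|\xi|\le k).
\end{equation}
Since $\alpha$ is positive, $|\widehat\alpha|\le\widehat\alpha(0)\le2$ everywhere. Hence
\begin{equation}\label{eq:first}
\sum_ja_j\phi_\tau(x_j)=(2\pi)^{-n}\int\widehat{\phi_\tau}\,\widehat\alpha
=\|\phi_\tau\|^2+o(1).
\end{equation}
Moreover,
\begin{align}
F(0)\sum_ja_j^2&\le\sum_{j,l}a_ja_lF(k(x_j-x_l))
=(2\pi k)^{-n}\int\widehat F(\xi/k)|\widehat\alpha(\xi)|^2\,\rmd\xi\label{eq:ce1}\\
&\le(2\pi k)^{-n}\int_{|\xi|\le k}\widehat F(\xi/k)|\widehat\alpha(\xi)|^2\,\rmd\xi
\label{eq:ce2}\\
&=k^{-n}\big(\widehat F(0)\|\phi_\tau\|^2+o(1)\big).\label{eq:ce3}
\end{align}
Here \eqref{eq:ce1} uses $F\ge0$, \eqref{eq:ce2} uses the sign of $\widehat F$, and
\eqref{eq:ce3} uses \eqref{eq:lowfreq} and dominated convergence. Applying the
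Cauchy--Schwarz inequality to \eqref{eq:first} now gives
\[
\sum_j\phi_\tau(x_j)^2\ge(1-o(1))\,k^n\frac{F(0)}{\widehat F(0)}\|\phi_\tau\|^2 .
\]
The theorem follows because $\phi_\tau^2=\|\phi_\tau\|^2\phi_{\tau/2}$.
\end{proof}

For the upper bounds we use local moment matching. The method is that of \cite{WY,MWY},
and it was applied to the scalar channel in \cite{BD}.

\begin{lem}\label{lem:compress}
Let $k\ge1$ and partition $\bbR^n$ into a grid of half-open cubes of side $k$. Let $\alpha$
be a finite positive measure that charges exactly $J$ cubes, where $1\le J<\infty$. There
is a positive measure $\alpha'$, carried by $O(Jk^{2n})$ points of $\supp(\alpha)$, such
that
\begin{equation}
\int\frac{(\phi*\alpha'-\phi*\alpha)^2}{\phi*\alpha}\le\alpha(\bbR^n)\,\rme^{-k^2}.
\end{equation}
The implied constant depends only on $n$.
\end{lem}

\begin{proof}
Since $(\sum_j a_j)^2/\sum_j b_j\le\sum_j a_j^2/b_j$ for $b_j>0$, it suffices to treat a
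probability measure on one cube. Translate it to have mean zero, so that $|x|^2\le nk^2$ on
its support. Jensen's inequality gives $\phi*\alpha\ge\rme^{-nk^2/2}\phi$.

Let $N=\lceil7nk^2\rceil$. By Carath\'eodory's theorem, some probability measure $\alpha'$
on at most $\binom{N+n}{n}$ points of $\supp(\alpha)$ has the same moments as $\alpha$ up
to degree $N$. We have $\int\phi(y-x)\phi(y-x')/\phi(y)\,\rmd y=\rme^{x\cdot x'}$.
Expanding this exponential, we see that the integral in the statement is at most
\[
4\rme^{nk^2/2}\sum_{j>N}\frac{(nk^2)^j}{j!}
\le4\exp\big(nk^2/2-N+\rme nk^2\big)\le\rme^{-k^2}.\qedhere
\]
\end{proof}

\subsection{Properties of the Capacity-Achieving Distribution}

In this subsection and the next, the constraint set is any nonempty compact
$\cS\subset\bbR^n$. Let $C$ be its capacity and $h$ denote differential entropy. Put
\begin{equation}
\begin{gathered}
L=\rme^{C+h(Z)},\qquad \mu=LP_{X^*},\qquad f=\phi*\mu,\qquad \ell=\log f,\qquad
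g=\phi*\ell,\\
w=\mu-\vol,\qquad u=\phi*w=f-1 .
\end{gathered}
\end{equation}
Then $g(x)=C-\sfD(P_{Y|X=x}\|P_{Y^*})$. In this notation, the standard optimality
conditions \cite{Smith,Kemperman,Chan} and Tops{\o}e's identity \cite{Topsoe} take the
following form.

\begin{lem}\label{lem:KKT}
We have $g\ge0$ on $\cS$ and $g=0$ on $\supp(\mu)$. Hence $\nabla g=0$ at every point of
$\supp(\mu)$ interior to $\cS$. For every input $X\in\cS$,
\begin{equation}\label{eq:gap}
C-I(X;Y)=\sfD(P_Y\|P_{Y^*})+\int g\,\rmd P_X .
\end{equation}
\end{lem}

The next estimates extend \cite[Prop.~1]{WBD} and \cite[Lemma~2]{FBD} to $\bbR^n$, by the
same arguments.

\begin{prop}\label{prop:apriori}
There is a constant $c_n$, depending only on $n$, such that:
\begin{itemize}
\item[(P$_1$)] $f\le\rme^n$, and $\mu(B(x,1))\le c_n$ for all $x$;
\item[(P$_2$)] $\ell(y)\ge-\frac12(\dist(y,\cS)+c_n)^2$ and
$|\nabla\ell(y)|\le\dist(y,\cS)+c_n$ for all $y$;
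\item[(P$_3$)] if $\cS=A\cX$, then $L=\Theta(A^n)$ as $A\to\infty$.
\end{itemize}
\end{prop}

The proof is in Appendix~\ref{app:apriori}. Our key result shows that $f$ is extremely
close to $1$ deep inside $\cS$, whatever the shape of $\cS$.

\begin{thm}\label{thm:flat}
For every $n$ and $\eta\in(0,1)$ there is $R_0$ such that, for every compact
$\cS\subset\bbR^n$ and every $y$ with $d(y)\ge R_0$,
\begin{equation}\label{eq:flat}
|f(y)-1|\le\exp\Big(-\frac{1-\eta}{2}\Big(\frac{3\pi d(y)}{2}\Big)^{2/3}\Big).
\end{equation}
\end{thm}

We will also use the averaged form
\begin{equation}\label{eq:flatavg}
\Delta_w(z)\le\rme^{-(1-\eta)k_0(z)^2/2}\qquad\text{for all sufficiently large } d(z).
\end{equation}
To obtain it, apply \eqref{eq:flat} with $\eta/2$ on $B(z,\sqrt{d(z)})$. Since $u$ is
bounded, the rest of $\bbR^n$ contributes $O(\rme^{-cd(z)})$.

\subsection{Proof of the Flatness Theorem}

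Place the given point at the origin and let $R=d(0)$. Fix a smooth $H\ge0$ with compact
support in the open unit ball, and a number $\theta\in(0,\pi)$, such that
\begin{equation}\label{eq:H}
\max H|\nabla H|^2<\theta^2 .
\end{equation}
Define
\begin{equation}
s=\frac{R}{R+1},\qquad U=\phi_s*w,\qquad \Phi(x)=R^{2/3}H(x/R),\qquad
M=\sup_z\int_{B(z,\sqrt R)}\rme^{\Phi}U^2 .
\end{equation}
By (P$_1$), $\phi_t*|w|=O(1)$ uniformly for $t\in[1/2,1]$, so $U$ is bounded and $M$ is
finite. In this proof, asymptotic notation refers to $R\to\infty$ and is uniform in $\cS$.
We claim that
\begin{equation}\label{eq:claim}
M\le R^n\quad\text{for all sufficiently large }R .
\end{equation}

\paragraph{Step 1: The claim implies the theorem.}
We have $u=\phi_{1-s}*U$ and $\|\phi_{1-s}\|=O(R^{n/4})$. The mass of $\phi_{1-s}$ outside
$B(0,1)$ is $O(\rme^{-cR})$, and $\Phi=\Phi(0)+o(1)$ on $B(0,1)$. So \eqref{eq:claim} and
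the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:pointwise}
|u(0)|=O\big(R^n\exp(-\tfrac12H(0)R^{2/3})\big).
\end{equation}
For small $\delta>0$, mollify $(1-\delta)\max\{1-\delta-|x|,0\}$. This yields a smooth
$G\ge0$ with compact support in the open unit ball, $|\nabla G|\le1-\delta$, and
$G(0)\ge1-3\delta$. Take
\[
H=(3\pi/2)^{2/3}\big((G+\delta)^{2/3}-\delta^{2/3}\big).
\]
Then $H|\nabla H|^2\le\pi^2|\nabla G|^2$, so \eqref{eq:H} holds for some $\theta<\pi$.
Since $H(0)\to(3\pi/2)^{2/3}$ as $\delta\to0$, \eqref{eq:pointwise} implies
\eqref{eq:flat}.

\paragraph{Step 2: Localization.}
Suppose that \eqref{eq:claim} fails along a sequence of sets $\cS$ with $R\to\infty$.
Choose $z$ for which the integral defining $M$ is at least $M/2$. The ball $B(z,\sqrt R)$
meets $\supp(\Phi)$, since otherwise $M=O(R^{n/2})$. Translate all objects so that $z$
becomes the origin. Then there is a fixed $\rho\in(0,1)$ such that every point of
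$\cB=B(0,\rho R)$ has depth at least $\rho R$.

By \eqref{eq:H}, we can fix $\beta>0$ with $(H+\beta)|\nabla H|^2\le\theta^2$ everywhere.
In the new coordinates, put
\begin{equation}
b=\nabla\Phi(0),\qquad k=\big(\Phi(0)+\beta R^{2/3}\big)^{1/2},\qquad
\psi(y)=\exp\Big(b\cdot y-\frac{|y|^2}{2R}\Big).
\end{equation}
Thus $k=\Theta(R^{1/3})$ and $|b|k\le\theta$. For a constant $\gamma\ge0$ to be chosen,
define
\begin{equation}
V=\psi^{1/2}U,\qquad v=\psi^{1/2}u,\qquad q=\psi^{-1/2}\,\phi*(\psi w),\qquad
p=\psi^{1/2}(\ell+\gamma\,b\cdot\nabla\ell),
\end{equation}
and let $m=\|V\|$. Taylor's theorem gives $\Phi(y)=\Phi(0)+b\cdot y+O(R^{-4/3}|y|^2)$ on
all of $\bbR^n$. Hence
\[
V(y)^2=\rme^{-\Phi(0)}\,\rme^{\Phi(y)}U(y)^2\exp\Big(-(1+o(1))\frac{|y|^2}{2R}\Big).
\]
Integration over $B(0,\sqrt R)$ gives $m^2\ge cM\rme^{-\Phi(0)}$. Summation over a regular
cover of $\bbR^n$ by balls of radius $\sqrt R$ gives
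$\||y|V\|^2=O(RM\rme^{-\Phi(0)})$. Therefore
\begin{equation}\label{eq:m}
m^2\ge c\,\rme^{-k^2+\beta R^{2/3}},\qquad \||y|V\|=O(\sqrt R\,m).
\end{equation}
In particular, terms of size $\rme^{-cR}$ are both $o(m)$ and $o(m^2)$.

Outside $\cB$ we have $\psi^{1/2}(y)\le\rme^{-|y|^2/(5R)}$. By
Proposition~\ref{prop:apriori}, the functions $\ell$, $\nabla\ell$, $g$, $\nabla g$ and
$\nabla u$ are $O(1+|y|^2)$, and $\mu$ has bounded mass on unit balls. So the complement
of $\cB$ contributes only $O(\rme^{-cR})$ to the integrals and $L^2$ norms that we split
below.

\paragraph{Step 3: Frequencies above $k$ are negligible.}
For $t\in\{s,1\}$ and fixed $x$, the function $y\mapsto\psi^{1/2}(y)\phi_t(y-x)$ is a
multiple of a Gaussian density with covariance $t'I$, where $1/t'=1/t+1/(2R)$. Note that
$t'=1-O(1/R)$. Take Fourier transforms in $y$ and integrate against $w(\rmd x)$. For
$W\in\{V,v,y_1V,\dots,y_nV\}$, this gives
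\[
|\widehat W(\xi)|\le O(1)\,(1+|\xi|)\,\rme^{-t'|\xi|^2/2}\int(1+|y|)\psi^{1/2}(y)\,\rmd y .
\]
The last integral is $\exp(O(R^{1/3}))$, because $R|b|^2=O(R^{1/3})$. By \eqref{eq:m},
\begin{equation}\label{eq:high}
\int_{|\xi|>k}(1+|\xi|^2)|\widehat W(\xi)|^2\,\rmd\xi\le\rme^{-k^2+O(R^{1/3})}=o(m^2).
\end{equation}
Plancherel's theorem now gives
\begin{equation}\label{eq:bern}
\|\nabla W\|\le k\|W\|+o(m).
\end{equation}
Applying this to $V$ and to each $y_jV$, and using \eqref{eq:m}, we get
\begin{equation}\label{eq:bern2}
\|\nabla V\|=O(km),\qquad \|y\cdot\nabla V\|=O(k\sqrt R\,m).
\end{equation}

\paragraph{Step 4: $q$ is almost a translate of $v$.}
Completing the square gives
\[
\phi(y-x)\psi(x)=s^{n/2}\exp\Big(\frac s2|y+b|^2-\frac12|y|^2\Big)\phi_s\big(s(y+b)-x\big).
\]
Integrate against $w(\rmd x)$ and substitute $U=\psi^{-1/2}V$. The result is the exact
formula
\[
q(y)=s^{n/2}\exp\Big(\frac{s^2}{4R}\Big|\frac yR-b\Big|^2\Big)V\big(s(y+b)\big).
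\]
On $\cB$, the factor in front of $V$ is $1+O(1/R)$. Outside $\cB$, both $q(y)$ and
$V(s(y+b))$ are $O(\rme^{-|y|^2/(5R)})$. Also,
$V(y)-V(sy)=\int_s^1y\cdot(\nabla V)(ty)\,\rmd t$, so \eqref{eq:bern2} gives
$\|V-V(s\,\cdot)\|=O(km/\sqrt R)=o(m)$. Hence $\|q-V(\cdot+b)\|=o(m)$.

Next, the relation $u=\phi_{1-s}*U$ reads
\[
v(y)=\int\phi_{1-s}(\zeta)\exp\Big(\frac{b\cdot\zeta}{2}-\frac{y\cdot\zeta}{2R}
+\frac{|\zeta|^2}{4R}\Big)V(y-\zeta)\,\rmd\zeta .
\]
For $y\in\cB$, the exponent has absolute value at most $|\zeta|+|\zeta|^2$. By Minkowski's
inequality,
\[
\|v-V\|\le\int\phi_{1-s}(\zeta)\Big[(\rme^{|\zeta|+|\zeta|^2}-1)\|V\|
+|\zeta|\,\|\nabla V\|\Big]\rmd\zeta+O(\rme^{-cR})=O(km/\sqrt R)=o(m).
\]
Combining these estimates with \eqref{eq:bern} for $W=v$, we obtain
\begin{equation}\label{eq:approx}
\|v\|=(1+o(1))m,\qquad \|q-v(\cdot+b)\|=o(m),\qquad \|b\cdot\nabla v\|\le(\theta+o(1))m .
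\end{equation}

\paragraph{Step 5: The optimality conditions.}
Fubini's theorem and integration by parts give
\begin{align*}
\langle q,p\rangle&=\int\psi\,(g+\gamma\,b\cdot\nabla g)\,\rmd w\\
&=\int\psi\,(g+\gamma\,b\cdot\nabla g)\,\rmd\mu
-\int\psi\,g\,\Big(1-\gamma\,b\cdot\Big(b-\frac yR\Big)\Big)\rmd y .
\end{align*}
By Lemma~\ref{lem:KKT}, the first integrand vanishes on $\cB\cap\supp(\mu)$. The second is
nonnegative on $\cB$, since there $g\ge0$ and the last factor is $1+o(1)$. Therefore
\begin{equation}\label{eq:upper}
\langle q,p\rangle\le O(\rme^{-cR})=o(m^2).
\end{equation}
We now contradict \eqref{eq:upper}, first for small $\theta$ and then for every
$\theta<\pi$.

\paragraph{Step 6: Small $\theta$.}
Take $\gamma=0$. On $\cS$, the function $f$ lies between two positive constants depending
only on $n$. So on $\cS$ we have $\ell=a(y)u$, where $0<a_1\le a(y)\le a_2$ and $a_1,a_2$
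depend only on $n$. It follows that $\langle v,p\rangle\ge(a_1-o(1))m^2$ and
$\|p\|\le(a_2+o(1))m$. Since $\|v(\cdot+b)-v\|\le\|b\cdot\nabla v\|$, \eqref{eq:approx}
gives
\[
\langle q,p\rangle\ge(a_1-a_2\theta-o(1))m^2 .
\]
This contradicts \eqref{eq:upper} if $\theta<a_1/a_2$. So \eqref{eq:claim} holds when $H$
is a sufficiently small multiple of a bump function that is positive at the center of the
ball. For that $H$, \eqref{eq:pointwise} shows that
\begin{equation}\label{eq:small}
u(y)\to0\quad\text{as }d(y)\to\infty,\text{ uniformly in }\cS .
\end{equation}

\paragraph{Step 7: Every $\theta<\pi$.}
Take $\gamma=\tan(\theta/2)/\theta$. The function $\tan(t/2)/t$ increases on $(0,\pi)$, and
$1-\cos t=\tan(t/2)\sin t$. Hence
\begin{equation}\label{eq:symbol}
\cos t+\gamma\,t\sin t\ge1\qquad(|t|\le\theta).
\end{equation}
By \eqref{eq:small}, $\ell=(1+o(1))u$ and $\nabla\ell=(1+o(1))\nabla u$ uniformly on $\cB$.
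Moreover,
\[
\psi^{1/2}\,b\cdot\nabla u=b\cdot\nabla v-\tfrac12\,b\cdot(b-y/R)\,v,
\]
and the coefficient of $v$ is $o(1)$ on $\cB$. With \eqref{eq:approx}, this gives
$\|p-v-\gamma\,b\cdot\nabla v\|=o(m)$. Therefore
\begin{align*}
\langle q,p\rangle&=\langle v(\cdot+b),\,v+\gamma\,b\cdot\nabla v\rangle+o(m^2)\\
&=(2\pi)^{-n}\int\big[\cos(b\cdot\xi)+\gamma\,(b\cdot\xi)\sin(b\cdot\xi)\big]
|\widehat v(\xi)|^2\,\rmd\xi+o(m^2)\\
&\ge(1-o(1))m^2 .
\end{align*}
The last line uses \eqref{eq:symbol} for $|\xi|\le k$, where $|b\cdot\xi|\le\theta$, and
\eqref{eq:high} for $|\xi|>k$. This contradicts \eqref{eq:upper}. So \eqref{eq:claim}
holds, and Theorem~\ref{thm:flat} is proved.\qed

\subsection{Proof of the Main Theorem}

Let $\cS=A\cX$. If $K_\varepsilon(A)=\infty$ there is nothing to prove, so consider a
finitely supported input with gap at most $\varepsilon$. Put $\nu=LP_X$. By
\eqref{eq:gap}, Pinsker's inequality and (P$_3$),
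\[
\int\Delta_{\nu-\mu}(z)\,\rmd z=\int|\phi*\nu-f|\le L\sqrt{2\varepsilon}
=O(A^n\sqrt\varepsilon).
\]
By Markov's inequality, the set $\cE=\{z:\Delta_{\nu-\mu}(z)>\varepsilon^{(1-\eta)/2}\}$
has volume $O(A^n\varepsilon^{\eta/2})$. It is empty if $\varepsilon=0$.

Let $R_1=R_1(n,\eta)$ be a large constant, and let $A$ be large. If $z\notin\cE$ and
$d(z)\ge R_1$, then $k_\varepsilon(z)$ is large, and \eqref{eq:flatavg} gives
\[
\Delta_{\nu-\vol}(z)\le\Delta_{\nu-\mu}(z)+\Delta_w(z)
\le2\rme^{-(1-\eta)k_\varepsilon(z)^2/2}
\le\rme^{-(1+\eta)(1-\eta)^2k_\varepsilon(z)^2/2}.
\]
For these $z$, Theorem~\ref{thm:count} with $k=(1-\eta)k_\varepsilon(z)$ yields
\begin{equation}\label{eq:local}
\sum_{x\in\supp(P_X)}\phi_{\tau/2}(x-z)\ge(1-\eta)^{n+1}\kappa_n\,k_\varepsilon(z)^n .
\end{equation}

Integrate \eqref{eq:local} over all such $z$. Each support point contributes at most $1$.
The omitted set $\{d<R_1\}$ contributes $O(A^n)$ to $\int_{A\cX}k_\varepsilon^n$. So does
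$\cE$, because $\varepsilon^{\eta/2}\log^{n/2}(1/\varepsilon)$ is bounded on $(0,1)$. Hence
\[
|\supp(P_X)|\ge(1-\eta)^{n+1}\kappa_n\int_{A\cX}k_\varepsilon^n-O(A^n).
\]
Since $\cX$ contains a ball and $\varepsilon\to0$, we have
$A^{-n}\int_{A\cX}k_\varepsilon^n\to\infty$. As $\eta$ is arbitrary, \eqref{eq:main}
follows. Setting $\varepsilon=0$ and rescaling gives \eqref{eq:main0}.\qed

\begin{rem}
The constant $3\pi/2$ in Theorem~\ref{thm:flat} cannot be increased in any dimension. For
$n=1$, a larger constant would pass through the proof above and contradict \eqref{eq:Li}.
For $n\ge2$, take $\cS=[-A,A]\times[-A',A']^{n-1}$, so that $f$ is a product. Evaluating
at $(y_1,0,\dots,0)$ and letting $A'\to\infty$ reduces the question to $n=1$.
\end{rem}

\subsection{Proof of Tightness}

The lower bounds in Theorem~\ref{thm:tight} follow by evaluating \eqref{eq:main}. In (a),
direct integration gives
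\[
\frac1{2\pi}\int_{-A}^Ak_\varepsilon(x)\,\rmd x=\frac{A\bar k}{\pi}-\frac{\bar k^4}{6\pi^2}.
\]
In (b), $k_\varepsilon\ge c\sqrt{\log(1/\varepsilon)}$ on a ball of radius $cA$. In (c),
$k_\varepsilon(Ax)/\sqrt{\log(1/\varepsilon)}\to1$ at each interior point $x$ of $\cX$, and
dominated convergence applies.

For the upper bounds we keep $\mu$ near the boundary and replace it by a lattice in the
interior. The use of lattices whose Gaussian smoothing is nearly flat is familiar from
lattice Gaussian coding \cite{LB}. For now let $\varepsilon>0$, and put
\begin{equation}
k=(1-\eta)^{-2}\sqrt{\log(1/\varepsilon)},\qquad R_k=\frac{2k^3}{3\pi}.
\end{equation}
Then $k\to\infty$, and $k_0(x)\ge k$ exactly when $d(x)\ge R_k$.

\paragraph{A criterion for a small gap.}
Let $\nu$ be a positive measure on $\cS=A\cX$ with total mass $L'\in(0,\infty)$, and let
$P_X=\nu/L'$. Define
\[
\cG(\nu)=\int g\,\rmd\nu+\int\frac{(\phi*\nu-f)^2}{f}.
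\]
By \eqref{eq:gap} and the inequality $x\log(x/y)-x+y\le(x-y)^2/y$,
\[
L'\big(C(A)-I(X;Y)\big)+\big(L'\log(L'/L)-L'+L\big)\le\cG(\nu).
\]
Both terms on the left are nonnegative. If $\cG(\nu)\le L/10$, the second forces
$L'\ge L/2$, and the first then shows that the gap is at most $2\cG(\nu)/L$. By (P$_3$)
and the choice of $k$, the gap is therefore at most $\varepsilon$ for large $A$ whenever
\begin{equation}\label{eq:goal}
\cG(\nu)=O\big(A^n\rme^{-(1-\eta)^3k^2}\big).
\end{equation}

\paragraph{The construction.}
The lattice $\Gamma=\{x:x\cdot\xi\in2\pi\bbZ\text{ for all }\xi\in k\Lambda\}$ has
$\lambda_nk^n$ points per unit volume. Let $\Pi$ give mass $1/(\lambda_nk^n)$ to each of
them. By Poisson summation,
\begin{equation}\label{eq:lattice}
|\phi*\Pi-1|\le\sum_{\xi\in k\Lambda\setminus\{0\}}\rme^{-|\xi|^2/2}=O(\rme^{-k^2/2}).
\end{equation}
Let $\tilde\phi$ be $\phi_\tau$ restricted to $B(0,k^2)$ and normalized to have integral
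$1$. Put
\[
T=\{d\ge R_k+2k^2\},\qquad \chi=\mathbf 1_T*\tilde\phi,\qquad
\nu=(1-\chi)\mu+\chi\Pi .
\]
Then $0\le\chi\le1$. Since $d$ is $1$-Lipschitz, $\chi=0$ on $\{d<R_k+k^2\}$ and $\chi=1$
on $\{d\ge R_k+3k^2\}$. The Voronoi cell of each lattice point charged by $\chi\Pi$ lies in
$\{d\ge R_k\}$, so
\begin{equation}\label{eq:latcount}
|\supp(\chi\Pi)|\le\lambda_nk^n\vol\{d\ge R_k\}.
\end{equation}

We now verify \eqref{eq:goal}. Let $\omega=\Pi-\mu$. The mass of $|\omega|$ on unit balls
is uniformly bounded. Write
\[
E=\phi*\nu-f=\int_TE_z\,\rmd z,\qquad E_z=\phi*\big(\tilde\phi(\cdot-z)\,\omega\big).
\]
For $z\in T$, \eqref{eq:flatavg} and \eqref{eq:lattice} give
$\Delta_\omega(z)=O(\rme^{-(1-\eta)k^2/2})$. Since $\widehat{\omega_z}=O(1)$,
Lemma~\ref{lem:deconv} implies
\[
|\widehat{\omega_z}(\xi)|
=O\big(\Delta_\omega(z)^{1-\eta}\,\rme^{(1-\eta)(1+\eta/2)|\xi|^2/2}\big).
\]
As $(1-\eta)(1+\eta/2)<1$, Fourier inversion gives
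$\sup|\phi*\omega_z|=O(\rme^{-(1-\eta)^2k^2/2})$. The same bound holds for $E_z$, because
$\sup|\tilde\phi-\phi_\tau|=O(\rme^{-ck^4})$. We also have
$E_z(y)=O(\phi_{\tau+1}(y-z))$, because $\tilde\phi\le2\phi_\tau$. Take the geometric mean
of these two bounds, with weights $1-\eta$ and $\eta$, and integrate over $z$. This gives
\begin{equation}\label{eq:E}
\sup|E|=O\big(\rme^{-(1-\eta)^3k^2/2}\big).
\end{equation}

Since $g=0$ on $\supp(\mu)$, we have $\int g\,\rmd\nu=\int g\chi\,\rmd\omega=\int\ell E$.
Thus $\cG(\nu)=\int(\ell E+E^2/f)$. On $\{d\ge R_k\}$, Theorem~\ref{thm:flat} and
\eqref{eq:E} show that the integrand is $O(\rme^{-(1-\eta)^3k^2})$.

Any other point $y$ is at distance at least $r(y)=k^2+\dist(y,\cS)$ from $\supp(\chi)$.
Hence $E(y)=O(\rme^{-r(y)^2/3})$. For large $k$, Proposition~\ref{prop:apriori} gives
$|\ell(y)|\le r(y)^2/2$. So the integrand is $O(\rme^{-r(y)^2/6})$ at these points, and
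their total contribution is $O(A^n\rme^{-k^4/6})$. This proves \eqref{eq:goal}.

\paragraph{Part (b).}
Apply Lemma~\ref{lem:compress} to $\alpha=\mu$. Since $k=O(A^{1/3})$, we have
$J=O(A^n/k^n)$, so $\alpha'$ has $O(A^nk^n)$ points. These lie in $\supp(\mu)$, where
$g=0$. Hence $\cG(\alpha')\le L\rme^{-k^2}$, which satisfies \eqref{eq:goal}.

\paragraph{Part (c).}
In $\nu$, replace $\alpha=(1-\chi)\mu$, if it is nonzero, by the measure $\alpha'$ of
Lemma~\ref{lem:compress}. The integral of $g$ does not change, and $\phi*\alpha\le f$.
So the new value of $\cG$ is at most $2\cG(\nu)+2L\rme^{-k^2}$, and \eqref{eq:goal} still
holds.

The cubes charged by $\alpha$ lie within distance $O(k^3)=o(A)$ of $\partial(A\cX)$. Since
$\partial\cX$ is compact and has zero volume, their total volume $Jk^n$ is $o(A^n)$. So
$\alpha'$ has $o(A^nk^n)$ points. Adding \eqref{eq:latcount} gives
$K_\varepsilon(A)\le(\lambda_n+o(1))\vol(\cX)A^nk^n$. Now let $\eta\to0$. The last
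assertion of (c) follows from $\kappa_1=\lambda_1$ and \eqref{eq:824}.

\paragraph{Part (a).}
Here $\varepsilon=0$ is allowed again. It suffices to treat sequences $A\to\infty$ along
which
\[
t=\lim\frac{2\log^{3/2}(1/\varepsilon)}{3\pi A}\in[0,\infty]
\]
exists. If $t=0$, then (a) follows from (c). If $t\ge1$, the right side of
\eqref{eq:scalar} is $(c_*+o(1))A^{4/3}$, and the upper bound follows from
$K_\varepsilon(A)\le K_0(A)$ and \eqref{eq:Li}.

Let $0<t<1$, so that $k=\Theta(A^{1/3})$, and take $\eta$ with $t<(1-\eta)^6$. We use
$\nu=(1-\chi)\mu+\chi\Pi$. Let $N$ be the number of atoms of $\mu$ with $d\ge R_k+3k^2$.
These atoms are absent from $(1-\chi)\mu$.

Apply \eqref{eq:local} to $P_{X^*}$, with gap zero, and integrate over
$\{d\ge R_k+4k^2\}$. Each of the $N$ atoms contributes at most $1$. Each of the remaining
$O(A^{4/3})$ atoms contributes $O(\rme^{-ck^4})$. Hence
\[
N\ge\frac{(1-\eta)^2}{2\pi}\int_{\{d\ge R_k\}}k_0-O(A).
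\]
By \eqref{eq:Li}, $K_0(A)=\frac1{2\pi}\int_{-A}^Ak_0+o(A^{4/3})$. Subtract $N$ and add
\eqref{eq:latcount}. Since $2c_*<1$, we obtain
\[
K_\varepsilon(A)\le\frac1{2\pi}\int_{-A}^A\min\{k_0(x),k\}\,\rmd x+(\eta+o(1))A^{4/3}.
\]
Finally, $\min\{k_0,k\}\le(1-\eta)^{-2}k_\varepsilon$ and
$\int_{-A}^A k_\varepsilon=\Theta(A^{4/3})$. Letting $\eta\to0$ completes the proof.\qed

\section{Conclusion}\label{sec:conclusion}

For a fixed compact constraint set with nonempty interior, we bounded from below the number
of input points needed at any vanishing gap to capacity as $A\to\infty$. The bound has order
$A^{4n/3}$ at zero gap. For the interval it gives the exact leading term at every vanishing
gap, and it locates the gap below which no first-order saving is possible.

Three questions are left open. For $n\ge2$ we do not know the true constant when
$\log(1/\varepsilon)$ has order $A^{2/3}$. We have no matching upper bound on $K_0(A)$ for
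general polytopes. Finally, we have not made the threshold $R_0$ in
Theorem~\ref{thm:flat} explicit, which would be the main step toward a non-asymptotic
version of Theorem~\ref{thm:main}.

\appendix
\section{Proof of Proposition~\ref{prop:apriori}}\label{app:apriori}

Differentiation gives $\nabla^2\ell(y)=\operatorname{Cov}(X^*\mid Y^*=y)-I\succeq-I$.
Hence, for all $y$ and $\zeta$,
\begin{equation}\label{eq:semiconvex}
\ell(y+\zeta)\ge\ell(y)+\zeta\cdot\nabla\ell(y)-|\zeta|^2/2 .
\end{equation}

For (P$_1$), let $y_0$ maximize $f$. The Laplacian of $f$ at $y_0$ equals
$\int(|x-y_0|^2-n)\phi(y_0-x)\,\rmd\mu(x)$ and is nonpositive. So some $x\in\supp(\mu)$
satisfies $|x-y_0|^2\le n$. By Lemma~\ref{lem:KKT} and \eqref{eq:semiconvex} at $y_0$,
\[
0=\bbE[\ell(x+Z)]\ge\ell(y_0)-\tfrac12\big(n+|x-y_0|^2\big)\ge\ell(y_0)-n .
\]
Thus $f\le\rme^n$. The bound on $\mu$ follows from
$f(x)\ge(2\pi)^{-n/2}\rme^{-1/2}\mu(B(x,1))$.

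For (P$_2$), put $\zeta=\nabla\ell(y)$ in \eqref{eq:semiconvex} to get
$|\nabla\ell|^2\le2(n-\ell)$. The function $Q=\sqrt{2(n+1-\ell)}$ therefore satisfies
$|\nabla\ell|\le Q$ and $|\nabla Q|\le1$. For $x\in\cS$, Jensen's inequality and
$g(x)\ge0$ give
\[
Q(x)\le\bbE[Q(x+Z)]+\bbE|Z|\le\sqrt{2(n+1)}+\sqrt n .
\]
Hence $Q(y)\le\dist(y,\cS)+c_n$ for all $y$. Both bounds follow, since $\ell\ge-Q^2/2$.

For (P$_3$), covering $A\cX$ by unit balls gives $L=\mu(A\cX)=O(A^n)$. Conversely, if $X$
is uniform on $A\cX$, then $\log L=h(Y^*)\ge h(X+Z)\ge h(X)=\log\vol(A\cX)$.\qed

\end{document}
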